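# Log-Concavity and Counting for Two-Stage Stochastic IPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of all optimal solutions of a two-stage stochastic integer program (IP). Such a program has $s$ shared variables $x$ and $n$ blocks $A^{(i)}x+B^{(i)}y^{(i)}=b^{(i)}$, where the entries of $B^{(i)}\in\mathbb Z^{r\times t}$ are at most $\Delta$ in absolute value. All variables have finite bounds, given in binary.

We show that an optimal solution can be drawn exactly uniformly at random in expected fixed-parameter time in $r,s,t,\Delta$. The number of optimal solutions has a randomized fixed-parameter approximation scheme. Computing it exactly is W[1]-hard in $s$, even for $r=1$, $t=2$ and $\Delta=1$.

The algorithm rests on an exact Brunn–Minkowski inequality for lattice points. There is a modulus $M\le 2^{(2r\Delta+1)^{\mathcal O(r)}}$ such that, for every such matrix $B$, the number of integer solutions of $By=b$ in a given box is log-concave in $b$ on each residue class modulo $M$. This extends the known periodic convexity of feasibility and of optimal values to the number of solutions. A doubly exponential modulus is necessary.

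## 1 Introduction

A hospital ward needs a new duty roster every month. Usually many rosters meet the demand at the lowest cost. A solver returns one of them, and if it returns the same one each month, the same nurse keeps getting the unpopular shifts. The staff will soon ask the following.

> How can one of the best rosters be drawn by lot?

### 1.1 Integer Programming

Let $y_k$ be the number of times that shift pattern $k$ is used. The rosters are the solutions of a system
$$By=b,\qquad \ell\le y\le u,\qquad y\in\mathbb Z^t,$$
where $B\in\mathbb Z^{r\times t}$ has entries of absolute value at most $\Delta$. A fair lottery has to respect how many rosters each partial decision leaves open. We therefore need to understand the number $\varphi(b)$ of solutions as a function of $b$.

For real variables the corresponding volume is log-concave in $b$, by the Brunn–Minkowski inequality. For integer variables this fails. The equation $2y_1+3y_2=b$ has $2,1,2$ non-negative solutions for $b=6,7,8$.

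Jansen, Klein and Reuter [15] controlled such irregularities in intersections of integer cones by scaling with the least common multiple of all determinants. Cslovjecsek et al. [8] later showed that an integer cone is polyhedral on every residue class of a suitable modulus. Eisenbrand and Rothvoss [9] obtained convexity of the optimal value on residue classes. Ligthart [23] extended this to separable convex objectives, with modulus $2^{\mathcal O((\sqrt r\Delta)^r)}$. These results produce one good solution for an intermediate right-hand side. We show that there are also as many solutions as the continuous inequality predicts.

**Definition 1.** A function $F\ge0$ is *log-concave on* $Y\subseteq\mathbb Z^r$ if $F(b)\ge\prod_jF(b_j)^{\alpha_j}$ for every convex combination $b=\sum_j\alpha_jb_j$ with $\alpha_j>0$ and $b,b_j\in Y$. A real function $g$ is *convex on* $Y$ if $e^{-g}$ is log-concave on $Y$. A *weight* is a summable log-concave function on $\mathbb Z$.

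**Theorem 1.** *For all $r,\Delta\ge1$ there is a computable integer $M\le2^{(2r\Delta+1)^{\mathcal O(r)}}$ with the following property. For every $t$, every $B\in\mathbb Z^{r\times t}$ with entries bounded by $\Delta$, and all weights $\omega_1,\dots,\omega_t$, the function*
$$\varphi(b)=\sum_{y\in\mathbb Z^t,\ By=b}\ \prod_{k=1}^t\omega_k(y_k)$$
*is log-concave on every residue class of $\mathbb Z^r$ modulo $M$.*

Indicator functions of intervals give the number of solutions. Multiplying them by $e^{-\beta f_k}$ for convex $f_k$ and letting $\beta\to\infty$ gives back periodic convexity for bounded variables, although with a larger modulus than in [23].

### 1.2 Two-stage stochastic IPs

The ward has to fix its regular shifts before it knows who will fall ill. A full plan consists of the regular shifts $x$ and, for each of $n$ scenarios, the stand-ins $y^{(i)}$. The question becomes

> How can a best plan for all scenarios be drawn by lot?

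A *two-stage stochastic IP* minimizes $c^T(x,y)$ over the integer vectors with $\ell\le(x,y)\le u$ and $\mathcal A(x,y)=b$, where
$$\mathcal A=\begin{pmatrix}A^{(1)}&B^{(1)}&&\\ \vdots&&\ddots&\\ A^{(n)}&&&B^{(n)}\end{pmatrix},\qquad A^{(i)}\in\mathbb Z^{r\times s},\quad B^{(i)}\in\mathbb Z^{r\times t}.$$
All data are integral, and $|I|$ denotes their binary encoding length.

Hemmecke and Schultz [13] showed that finding one optimal solution is fixed-parameter tractable (fpt). Klein [19] gave a doubly exponential parameter dependency, which was improved in [7, 15] and is unavoidable under the Exponential Time Hypothesis [14]. The algorithms in [8, 9, 23] also allow large entries in the $A^{(i)}$. To our knowledge, no fpt algorithm for sampling or approximate counting was known.

**Theorem 2.** *Consider a two-stage stochastic IP with finite bounds, where the entries of the $B^{(i)}$ are bounded by $\Delta$ and the $A^{(i)}$ are arbitrary. For a computable function $f$, one can detect infeasibility or else*

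1. *draw an exactly uniform optimal solution in expected time $f(r,s,t,\Delta)\,|I|^{\mathcal O(1)}$, and*
2. *estimate the number of optimal solutions within a factor $1\pm\varepsilon$, with probability at least $3/4$, in expected time $f(r,s,t,\Delta)\,\varepsilon^{-2}|I|^{\mathcal O(1)}$.*

For $c=0$ this covers all feasible solutions. The number of solutions with a given $x$ is a product of $n$ counting functions, so any loss in Theorem 1 would be raised to the power $n$. This is why we need an exact inequality. The approximation in Theorem 2 cannot be removed unless FPT = W[1].

**Theorem 3.** *Counting the solutions of a two-stage stochastic IP exactly is W[1]-hard with parameter $s$, even if $r=1$, $t=2$, $c=0$ and all matrix entries lie in $\{0,\pm1\}$.*

### 1.3 Further Related Work

#### 1.3.1 Log-concavity

General discrete Brunn–Minkowski inequalities round or enlarge the set in the middle, see [12]. Barvinok [2] proved approximate log-concavity for contingency tables and integer flows. Beck and Stapledon [4] proved log-concavity results for Ehrhart series of large dilates of a lattice polytope.

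Okounkov [24] conjectured that Littlewood–Richardson coefficients are log-concave in the triple of partitions. Chindris, Derksen and Weyman [5] disproved this. Theorem 1 restores the conjecture on residue classes.

**Corollary 1.** *For every $m$ there is an $M$ such that the Littlewood–Richardson coefficient is log-concave on each residue class modulo $M$ of triples of partitions with at most $m$ parts.*

Indeed, the coefficient counts the integer points of a hive polytope [20]. Its matrix depends only on $m$, and its right-hand side is an integral linear function of the triple. Add slack variables and use the indicator function of a large interval for every weight.

#### 1.3.2 Block-structured IPs and counting

Periodic convexity recently led to fpt algorithms for 4-block IPs [16, 21]. Lattice points can be counted exactly in fixed dimension [3], and sampled in polytopes that contain a large ball [17]. Neither condition holds for two-stage IPs. For the transposed block structure, Cryan and Dyer [6] approximately count contingency tables with a constant number of rows.

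## 2 Preliminaries

All norms are maximum norms unless stated otherwise. Put $G=(2r\Delta+1)^r$. This bounds both the subdeterminants of $B$ and its number of distinct columns. Up to the end of Section 3.2 we assume $t\le G$.

The letter $C$ denotes constants that depend only on $r,\Delta$ and are at most $2^{G^{\mathcal O(1)}}$. Its value may change between occurrences. We fix $Q=2^{G^a}$, where the absolute integer $a$ is so large that $Q$ dominates the finitely many such constants below. None of them depends on $Q$. Let
$$M_0=\operatorname{lcm}(1,\dots,G)\cdot Q^{4G+4}\qquad\text{and}\qquad M=2rM_0.$$

### 2.1 Lattices

Let $E=\ker B$ and $d=\dim E$. The second part of the following lemma adapts the scaling argument of [15, Lemma 4].

**Lemma 1.** *Let $J\subseteq\{1,\dots,t\}$.*

*(i) The space $\{g\in E\mid g_J=0\}$ is spanned by integer vectors of norm at most $G$.*

*(ii) Let $z\in M_0\mathbb Z^r$. If some real $v$ has $Bv=z$ and $\|v_J\|\le M_0/Q$, then some integral $v^*$ has $Bv^*=z$ and $v^*_J=0$.*

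*Proof.* Part (i) is Cramer's rule. For (ii), let $V$ be the span of the columns outside $J$. Its orthogonal complement is spanned by integer vectors $p$ of norm at most $G$. The number $p^Tz=p^TB_Jv_J$ is a multiple of $M_0$ and has absolute value less than $M_0$, so it is zero. Thus $z/M_0$ is an integer vector in $V$. It is a rational combination of columns outside $J$ whose common denominator is a subdeterminant, and this denominator divides $M_0$. □

We normalize the volume on $E$ and its translates so that the lattice $E\cap\mathbb Z^t$ has covolume one. By (i), this lattice has a fundamental cell within distance $C$ of the origin. A ball of radius $\kappa$ in $E$ has volume between $\kappa^d/C$ and $C\kappa^d$.

### 2.2 Polytopes and Volumes

**Lemma 2** (Hoffman's bound, see [26, Theorem 10.5]). *Consider a feasible real system consisting of $Bw=b$ and bounds on coordinates. If $w$ satisfies the equations and violates each bound by at most $\eta$, then a solution lies within distance $C\eta$ of $w$.*

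**Lemma 3** (Prékopa–Leindler, see [11]). *Let $F_-,F_0,F_+\ge0$ be integrable on $\mathbb R^d$ with $F_0(\frac{w+w'}2)^2\ge F_+(w)F_-(w')$ for all $w,w'$. Then $(\int F_0)^2\ge\int F_+\int F_-$.*

For indicator functions this is the Brunn–Minkowski inequality. Let $S$ be a $d$-dimensional polytope and $h$ a non-constant affine function on it. The *profile* $f$ of $h$ is the density of the image of the volume under $h$. It is proportional to the volume of the slice $S\cap\{h=\tau\}$. On the range of $h$ it is continuous and log-concave, and it is positive in the interior of this range. If $\min_Sh=0$, then shrinking a slice towards a minimizer gives
$$f(\tau')\ge(\tau'/\tau)^{d-1}f(\tau)\qquad\text{for }0<\tau'\le\tau.\tag{1}$$

### 2.3 Algorithms in Small Dimension

**Lemma 4** (Veselov et al. [28]). *A convex function $\mathbb R^s\to\mathbb R$ can be minimized over the integer points of a Euclidean ball of radius $U$ in time $2^{\mathcal O(s^2\log s)}(\log U)^{\mathcal O(1)}$, given an oracle that compares its values at these points.*

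**Lemma 5** ([3, 27]). *For an integer matrix $H$, the number of integer points in a polytope $\{y\mid Hy\le b\}$ is a piecewise quasi-polynomial in the integer vector $b$, whose description can be computed from $H$. It can thus be evaluated in time $f(H)\cdot\log^{\mathcal O(1)}(2+\|b\|)$ for a computable $f$.*

## 3 Two-Stage Stochastic IPs

Theorem 1 will be reduced to a statement about a symmetric box: its central section contains at least as many lattice points as a parallel section shifted by a multiple of $M_0$. For volumes this is classical. However, the volume lost in the shift can be tiny or zero, and the usual boundary error of a lattice point count can be far larger. We show that the errors of the sections cancel, up to a small fraction of the lost volume. This is done first for a class of boxes that we call separated. The algorithm follows afterwards.

### 3.1 Separated Boxes

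**Definition 2.** A vector $R\in\mathbb R^t_{\ge0}$ is *$\Lambda$-separated* if every $p\in\mathbb Z^t$ with $\|p\|\le G$ satisfies $p^TR=0$ or $|p^TR|\ge G\Lambda$.

We use the following setting.

- The scales are $\mu\ge1$, $\lambda=Q\mu$ and $\Lambda=Q\lambda$, with $Q\Lambda\le M_0$.
- The vector $R$ is positive and $\Lambda$-separated. In particular $R_k\ge\Lambda$.
- We have $z\in M_0\mathbb Z^r$ and $E_\theta=\{w\mid Bw=\theta z\}$ for $\theta\in\{-1,0,1\}$. As subscripts we write $-,0,+$.
- The set $\Gamma$ is a translate of $\mathbb Z^t$ that meets all three $E_\theta$.

The $2t$ functions $w\mapsto R_k\pm w_k$ are called *slacks*.**Observation 1.** *At a vertex of $S_0=\{w\in E\mid |w_k|\le R_k\text{ for all }k\}$, every slack is zero or at least $\Lambda$.*

*Proof.* The coordinates that are not at a bound belong to linearly independent columns of $B$. By Cramer's rule their slacks have the form $p^TR/D$, with $p$ integral, $\|p\|\le G$ and $1\le D\le G$. The other slacks equal $0$ or $2R_k$. □

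A slack is *active* if it vanishes somewhere on $S_0$. Let $\mathcal H$ be the set of active slacks. By symmetry it contains both or neither of $R_k\pm w_k$. Constraints that are never tight can be omitted, so the definition
$$S_\theta=\{w\in E_\theta\mid h(w)\ge0\text{ for all }h\in\mathcal H\}$$
agrees with the earlier one for $\theta=0$. These sets are bounded, $S_-=-S_+$, and $\frac12(S_++S_-)\subseteq S_0$.

Fix numbers $e_h$ with $|e_h|\le\mu$, and let
$$N_\theta=\big|\{w\in\Gamma\cap E_\theta\mid h(w)\ge e_h\text{ for all }h\in\mathcal H\}\big|.$$
We call the setting *wide* if $d\ge1$ and $E_+$ contains a point where all active slacks are at least $\lambda$. Then $E_-$ and $E_0$ contain such points too. For the rest of Section 3.1 the setting is wide.

For a triple $F=(F_-,F_0,F_+)$ of continuous functions on $S_-,S_0,S_+$, define
$$\mathcal D(F)=2\int_{S_0}F_0-\int_{S_+}F_+-\int_{S_-}F_-,$$
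$$\partial F(w^+,w^-)=F_+(w^+)+F_-(w^-)-2F_0\Big(\frac{w^++w^-}2\Big)\qquad(w^\pm\in S_\pm).$$
A function on $\mathbb R^t$ defines a triple by restriction. For an affine $h$ we have
$$\partial(e^{-h/\kappa})=\big(e^{-h(w^+)/2\kappa}-e^{-h(w^-)/2\kappa}\big)^2.\tag{2}$$
The next lemma is a form of Anderson's inequality [1]. It shows in particular that the *deficit* $\mathcal D(1)$ is non-negative.

**Lemma 6.** *If $F\ge0$ and $\partial F\le0$, then $\mathcal D(F)\ge0$.*

*Proof.* Put $\tilde F_\theta(w)=F_\theta(w)+F_{-\theta}(-w)$. Then $\partial\tilde F\le0$, $\mathcal D(\tilde F)=2\mathcal D(F)$ and $\int\tilde F_+=\int\tilde F_-$. By the inequality of arithmetic and geometric means, Lemma 3 applies to $\tilde F$, extended by zero. It gives $\int\tilde F_0\ge\int\tilde F_\pm$. □

#### 3.1.1 The Deficit Controls the Boundary

We now bound $\mathcal D$ from below on functions that concentrate near the boundary. The proof starts from the monotone transport in the standard proof of the Brunn–Minkowski inequality [11]. Deriving boundary estimates from a transport deficit is an idea known from stability theorems such as [10].

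**Lemma 7.** *Let $h\in\mathcal H$ and $0<\kappa\le\Lambda$. Suppose that (a) $h=0$ defines a facet of $S_0$, or (b) $h\ge2\kappa$ on one of $S_+,S_-$. Then $\mathcal D(e^{-h/\kappa})\ge-C\,\mathcal D(1)$.*

*Proof.* Let $f_\theta$ be the profile of $h$ on $S_\theta$, and let $V=\operatorname{vol}S_+=\operatorname{vol}S_->0$. For $0<q<V$ define $T_\pm(q)$ by $\operatorname{vol}(S_\pm\cap\{h\le T_\pm(q)\})=q$. Then $T_\pm'=1/f_\pm(T_\pm)$.

The mean $\tau=(T_++T_-)/2$ increases through an interval $(\tau_0,\tau_1)$. Write $T_\pm=\tau\pm\delta(\tau)$, so that $|\delta|\le\tau$ and $|\delta'|\le1$. The Brunn–Minkowski inequality for the slices gives $f_0(\tau)\ge(T_+'T_-')^{-1/2}$. Hence
$$\frac{dq}{d\tau}=\frac2{T_+'+T_-'}\le f_0\sqrt{1-\delta'^2}\le f_0\Big(1-\frac{\delta'^2}2\Big).\tag{3}$$
Extend $\delta$ linearly to $[0,\tau_0]$ with $\delta(0)=0$. This keeps both bounds on $\delta$. Since $\mathcal D(1)=2(\operatorname{vol}S_0-V)$, integrating (3) gives
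$$\int_0^{\tau_0}f_0\le\mathcal D(1)\qquad\text{and}\qquad\int_0^{\tau_1}\delta'^2f_0\le\mathcal D(1).\tag{4}$$
Using $dq\le f_0\,d\tau$ twice, we obtain
$$-\mathcal D(e^{-h/\kappa})\le\int_0^V\big(e^{-T_+/\kappa}+e^{-T_-/\kappa}-2e^{-\tau/\kappa}\big)\,dq\le\int_0^{\tau_1}\Phi f_0\,d\tau,$$
where $\Phi=(e^{-(\tau+\delta)/2\kappa}-e^{-(\tau-\delta)/2\kappa})^2\le1$. We split the last integral into two parts.

Suppose first that $|\delta(\tau)|>\tau/2$. Then $|\delta(\tau)-\delta(\tau/4)|\ge\tau/4$, and Cauchy–Schwarz gives $\int_{\tau/4}^\tau\delta'^2\ge\tau/12$. With (1) this yields
$$f_0(\tau)\le\frac C\tau\int_{\tau/4}^\tau\delta'^2f_0.$$
Integrate over these $\tau$ and exchange the integrals. By (4) they contribute at most $C\,\mathcal D(1)$.

For the remaining $\tau$, the mean value theorem gives
$$\Phi(\tau)\le(\delta(\tau)/\kappa)^2e^{-\tau/2\kappa}.\tag{5}$$

In case (b) we have $\tau_0\ge\kappa$. By (1) and (4), $\int_0^{i\kappa}f_0\le i^d\,\mathcal D(1)$ for all integers $i\ge1$. So the contribution is at most $\sum_{i\ge1}i^{d+2}e^{-(i-1)/2}\,\mathcal D(1)\le C\,\mathcal D(1)$.

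*Claim:* In case (a), $f_0(\tau)\le C(1+\tau/\kappa)^df_0(\tau')$ for $0\le\tau'\le\tau<\tau_1$.

*Proof of the claim:* For each active slack that does not vanish on the whole facet, choose a vertex of the facet where it is positive. By Observation 1, all these slacks are at least $\Lambda/2t$ at the average of the chosen vertices. Hence the facet contains a ball of radius $\Lambda/2t$ in its hyperplane.

By Lemma 2, the slice at $\tau$ lies within distance $C\tau$ of the facet. A translate of the slice therefore lies in the facet enlarged by the factor $1+C\tau/\Lambda$. This gives $f_0(\tau)\le(1+C\tau/\Lambda)^{d-1}f_0(0)$. The claim follows because $f_0(\tau')\ge\min\{f_0(0),f_0(\tau)\}$ by log-concavity. ◁

In case (a), combine the claim with $\delta(\tau)^2\le\tau\int_0^\tau\delta'^2$ and with (4) and (5). The contribution is at most
$$C\,\mathcal D(1)\int_0^\infty\frac\tau{\kappa^2}\Big(1+\frac\tau\kappa\Big)^de^{-\tau/2\kappa}\,d\tau\le C\,\mathcal D(1).\qquad\square$$

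An active slack need not define a facet. Divisibility of $z$ forces such a constraint either to move exactly with the neighbouring facets or to move far relative to them.

**Lemma 8.** *Every $h\in\mathcal H$ satisfies $\mathcal D(e^{-h/\lambda})\ge-C\,\mathcal D(1)$.*

*Proof.* Since $\min_{S_0}h=0$, linear programming duality gives $h=\sum_i\alpha_ih_i$ on $E$. Here $\alpha_i>0$, and the $h_i$ are at most $d$ facet-defining slacks whose linear parts are independent on $E$. By Cramer's rule, $\alpha_i\ge1/G$.

The affine function $h-\sum_i\alpha_ih_i$ vanishes on $E$. It is therefore linear and has a constant value $\theta\beta$ on $E_\theta$. If $|\beta|\ge2\lambda$, then $h\ge2\lambda$ on one of $S_\pm$, and Lemma 7(b) applies.

Let $|\beta|<2\lambda$. By independence, some $v\in E_+$ is zero in the coordinates of all $h_i$. In the coordinate of $h$ it equals $\pm\beta$. Lemma 1(ii) gives a point of $E_+$ that is zero in all these coordinates. Hence $\beta=0$, and $h=\sum_i\alpha_ih_i$ holds on all three polytopes.

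For numbers $a_i,a_i'\in[0,1]$ we have $(\prod a_i-\prod a_i')^2\le d\sum(a_i-a_i')^2$. By (2), Lemma 6 thus applies to
$$F=e^{-h/\lambda}+d\sum_i\big(1-e^{-\alpha_ih_i/\lambda}\big).$$
It gives $\mathcal D(e^{-h/\lambda})\ge-d^2\mathcal D(1)+d\sum_i\mathcal D(e^{-\alpha_ih_i/\lambda})$. Now apply Lemma 7(a) with $\kappa=\lambda/\alpha_i\le\Lambda$. □

#### 3.1.2 Lattice Points as a Smooth Density

Next we spread each lattice point over a ball of radius $\lambda$. The resulting error term is small, and at each point it depends only on the slacks that are small there.

**Lemma 9.** *There are a triple $\psi$ and a number $0<\gamma\le C/Q$ such that*
$$N_\theta=\int_{S_\theta}(1+\psi_\theta),\qquad|\psi_\theta|\le\gamma,\qquad\partial\psi\le\gamma\sum_{h\in\mathcal H}\partial(e^{-h/\lambda}).$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is one on $[-\frac13,\frac13]$ and zero outside $[-\frac12,\frac12]$. Start with the function $\lambda^{-d}\prod_k\chi(w_k/\lambda)$ on $E$. Convolve it with the uniform distribution on the segment $[0,g]$, once for every non-zero $g\in E\cap\mathbb Z^t$ with $\|g\|\le G$. Call the result $\rho$.

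The segments have total length at most $C$. So $\rho=\lambda^{-d}$ on the ball of radius $\lambda/4$, and $\rho=0$ outside the ball of radius $\lambda$. Its derivatives of order $i\le3$ are bounded by $C\lambda^{-d-i}$.

For $\mathcal I\subseteq\mathcal H$ and each $\theta$, let
$$P=\{x\in E_\theta\mid h(x)\ge0\text{ for }h\in\mathcal I\},\qquad P'=\{x\in E_\theta\mid h(x)\ge e_h\text{ for }h\in\mathcal I\}.$$
On $E_\theta$ define
$$m(x)=\int_P\rho(w-x)\,dw,\qquad\psi_{\mathcal I,\theta}(w)=\sum_{x\in\Gamma\cap P'}\frac{\rho(w-x)}{m(x)}-\int_P\frac{\rho(w-x)}{m(x)}\,dx.$$

*Claim:* The function $\psi_{\mathcal I,\theta}$ is well defined, and its derivatives of order $i=0,1,2$ are bounded by $C\lambda^{-i}/Q$.

*Proof of the claim:* Let $h(x)\ge-C\mu$ for all $h\in\mathcal I$. As the setting is wide, the system $h\ge\kappa$ for $h\in\mathcal I$ is feasible in $E_\theta$ whenever $\kappa\le\lambda$. By Lemma 2 it has a solution within distance $C(\kappa+\mu)$ of $x$. For a suitable $\kappa\ge\lambda/C$, the set $P$ thus contains a ball of radius $\kappa$ within distance $\lambda/4$ of $x$. Hence $m(x)\ge1/C$. The first derivatives of $m$ are bounded by $C/\lambda$.

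Take an $i$-th derivative of $\rho(w-x)/m(x)$ with respect to $w$. As a function of such $x$, it is bounded by $C\lambda^{-d-i}$, has Lipschitz constant $C\lambda^{-d-i-1}$, and vanishes outside a ball of radius $\lambda$. Replacing each summand by the integral over its fundamental cell therefore changes the sum by at most $C\lambda^{-i-1}$.

The union of these cells differs from $P$ only inside the slabs $|h|\le C\mu$ with $h\in\mathcal I$. An active slack is not constant on $E$. By Lemma 1(i), it changes by at least one along some vector in $E$ of norm at most $G$. So the slabs meet the ball in volume at most $C\mu\lambda^{d-1}$. The total error is at most $C\mu\lambda^{-i-1}=C\lambda^{-i}/Q$. ◁

Let $J$ be the set of coordinates of the slacks in $\mathcal I$.

*Claim:* The function $\psi_{\mathcal I,\theta}(w)$ depends only on $w_J$.

*Proof of the claim:* Let $g\in E\cap\mathbb Z^t$ with $g_J=0$ and $0<\|g\|\le G$. Translation by $g$ preserves $P$, $P'$, $\Gamma$ and $m$. So $\psi_{\mathcal I,\theta}$ is the convolution of $\rho$ with a signed measure of period $g$. Averaging this measure over $[0,g]$ makes it invariant under all real multiples of $g$, and this averaging is one of the convolution factors of $\rho$. By Lemma 1(i), such vectors $g$ span $\{g\in E\mid g_J=0\}$. ◁

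Put $\psi_\theta=\psi_{\mathcal H,\theta}$. The definition of $m$ gives $\int_{S_\theta}\psi_\theta=N_\theta-\operatorname{vol}S_\theta$, and the first claim bounds $|\psi_\theta|$.

For the last inequality, let $w^\pm\in S_\pm$ and write $w^\theta=w^0+\theta v$, so that $Bv=z$. Let $\mathcal I$ consist of the $h\in\mathcal H$ with $\min\{h(w^+),h(w^-)\}\le3\lambda$, and put $\eta=\|v_J\|$, with $\eta=0$ if $\mathcal I$ is empty. By (2),
$$\sum_{h\in\mathcal H}\partial(e^{-h/\lambda})\ge\min\{1,\eta^2/\lambda^2\}/C.$$
If $\eta\ge\lambda$, the bound on $|\psi_\theta|$ finishes the proof.

Let $\eta<\lambda$. The value $\psi_\theta(w^\theta)$ involves only points within distance $2\lambda$ of $w^\theta$. The active slacks outside $\mathcal I$ exceed $\lambda$ at these points, so $\psi_\theta(w^\theta)=\psi_{\mathcal I,\theta}(w^\theta)$.

Lemma 1(ii) gives an integral $v^*$ with $Bv^*=z$ and $v^*_J=0$. Translation by $\theta v^*$ maps $E$ to $E_\theta$ and preserves $\Gamma$ and the slacks in $\mathcal I$. Since $v-v^*\in E$, Lemma 2 gives $g\in E$ with $g_J=v_J$ and $\|g\|\le C\eta$. With the second claim we obtain
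$$\psi_\theta(w^\theta)=\psi_{\mathcal I,0}\big(w^0+\theta(v-v^*)\big)=\psi_{\mathcal I,0}(w^0+\theta g).$$
The bound on the second derivatives now gives $|\partial\psi|\le(C/Q)\,\eta^2/\lambda^2$. □

### 3.2 A Bound for the Sections of a Box

**Lemma 10.** *In the setting of Section 3.1, wide or not, let $K'$ be a box whose bounds differ from $\pm R_k$ by at most $\mu$. Then*
$$|\Gamma\cap K'\cap E_+|+|\Gamma\cap K'\cap E_-|\le2\,|\Gamma\cap K'\cap E_0|.$$

*Proof.* Write the constraints of $K'$ as $h\ge e_h$. By Lemma 2, a point of $E$ that satisfies the active constraints lies within distance $C\mu$ of $S_0$. By Observation 1 it then satisfies the others too. Dropping the inactive constraints thus preserves the middle count and cannot decrease the outer ones. It suffices to show $N_++N_-\le2N_0$. If $d=0$, all three numbers equal one.

Suppose that the setting is wide. By Lemma 9 we may apply Lemma 6 to
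$$F=\psi+\gamma+\gamma\sum_{h\in\mathcal H}\big(1-e^{-h/\lambda}\big).$$
Together with Lemma 8 this gives $\mathcal D(\psi)\ge-C\gamma\,\mathcal D(1)$. Therefore
$$2N_0-N_+-N_-=\mathcal D(1)+\mathcal D(\psi)\ge(1-C/Q)\,\mathcal D(1)\ge0.$$

Finally, suppose that $d\ge1$ and the setting is not wide. Let $\theta=\pm1$ with $N_\theta>0$. Some active slack $R_k\pm w_k$ is at most $4t\lambda$ on all points counted by $N_\theta$. Otherwise, an average of at most $2t$ of these points would have all active slacks at least $\lambda$.

Subtract one counted point from all of them. The differences, together with their fundamental cells, lie in $4S_0\cap\{|w_k|\le C\lambda\}$. The profile of our slack on $S_0$ is symmetric and log-concave, so it is largest at $R_k$. By (1), its value there is at most $d\operatorname{vol}(S_0)/R_k$. Since $R_k\ge Q\lambda$, we get $N_\theta\le(C/Q)\operatorname{vol}S_0$.

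On the other hand, the cells of the points counted by $N_0$ cover $\frac12S_0$. Hence $N_0\ge2^{-d}\operatorname{vol}S_0\ge N_\theta$. □

Every box is close to a separated one at some scale. This removes the assumption on $R$.

**Lemma 11.** *Let $R\in\mathbb R^t_{\ge0}$ be arbitrary and let $\Gamma$ be a translate of $\mathbb Z^t$. Let $N(z)$ be the number of $w\in\Gamma$ with $Bw=z$ and $|w_k|\le R_k$ for all $k$. Then $N(z)+N(-z)\le2N(0)$ for all $z\in M_0\mathbb Z^r$.*

*Proof.* For $i=0,\dots,t+1$, let $V_i$ be the span of all $p\in\mathbb Z^t$ with $\|p\|\le G$ and $|p^TR|\le Q^{4i}$. These spaces are nested, so $V_i=V_{i+1}$ for some $i\le t$. Put $\nu=Q^{4i}$ and $\mu=Q\nu$. Then $\Lambda=Q^3\nu$ and $Q\Lambda\le M_0$.

Choose a basis of $V_i$ among its defining vectors. Cramer's rule gives a vector $e$ with $\|e\|\le C\nu$ such that $R'=R-e$ is orthogonal to $V_i$. Every integral $p\notin V_i$ with $\|p\|\le G$ has $|p^TR'|\ge Q^4\nu-C\nu\ge G\Lambda$. Applied to unit vectors, this also shows $R'\ge0$. So $R'$ is $\Lambda$-separated.

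Let $T=\{k\mid R'_k=0\}$. Split the three counts into layers according to the value of $w_T$, which has norm at most $C\nu$. It suffices to treat a layer that contains a point $w$ with $Bw=\pm z$.

Lemma 1(ii) gives an integral $v^*$ with $Bv^*=z$ and $v^*_T=0$. Hence each $E_\theta$ contains a point of $\Gamma$ with the given value $w_T$. By Lemma 2 there is $\xi\in E$ with $\xi_T=w_T$ and $\|\xi\|\le C\nu$.

Subtract $\xi$ and delete the coordinates in $T$. The layer becomes an instance of Lemma 10 for the remaining columns of $B$ and the positive entries of $R'$. Its bounds differ from $\pm R'_k$ by at most $C\nu\le\mu$. Summing over the layers proves the lemma. □

### 3.3 Log-Concavity on Residue Classes

Two known devices complete the proof of Theorem 1. Passing to the sum and difference of two solutions is classical for continuous log-concavity. The step from midpoints to convex combinations follows an argument of Powers and Reznick [25], which Koutecký, Lassota and Ligthart [21] used for value functions; see also [16].

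*Proof of Theorem 1.* A convolution of weights is a weight [18]. We may therefore merge equal columns and assume $t\le G$.

*Claim:* For $b\in\mathbb Z^r$ and $z\in M_0\mathbb Z^r$ we have $\varphi(b+z)\varphi(b-z)\le\varphi(b)^2$.

*Proof of the claim:* Group the pairs of solutions by their sum $\sigma$. This gives
$$\varphi(b+z)\varphi(b-z)=\sum_{\substack{\sigma\in\mathbb Z^t\\B\sigma=2b}}\ \sum_{\substack{w\in\sigma/2+\mathbb Z^t\\Bw=z}}\ \prod_k\omega_k\Big(\frac{\sigma_k}2+w_k\Big)\,\omega_k\Big(\frac{\sigma_k}2-w_k\Big).$$
The $k$-th factor is even, log-concave and summable in $w_k$. It is thus a non-negative combination of indicator functions of sets $|w_k|\le R_k$. The whole expression is then a non-negative combination of counts $N(z)$ as in Lemma 11, with coefficients that do not depend on $z$. Since $\sigma/2+\mathbb Z^t$ is symmetric, each of them satisfies $N(z)=N(-z)\le N(0)$. ◁

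Assume first that $\varphi>0$ everywhere. Let $b=\sum_j\alpha_jb_j$ be a convex combination in which all points, including $b$, are congruent modulo $M$. Among all such representations by the $b_j$, the sum $\sum_j\alpha_j\log\varphi(b_j)$ is maximized by a basic one. So we may assume that the $b_j$ are the vertices of a simplex.

Let $X$ be the set of points of $b+M_0\mathbb Z^r$ in this simplex. Let $F$ be $\log\varphi$ minus its affine interpolation at the vertices. Choose an extreme point $x=\sum_j\beta_jb_j$ of the set of minimizers of $F$ on $X$, and suppose that $x$ is not a vertex of the simplex.

If two coefficients $\beta_j,\beta_l$ are at least $1/2r$, put $z=(b_j-b_l)/2r$. Otherwise some $\beta_j\ge1/2$, and we put $z=x-b_j$. In both cases $0\ne z\in M_0\mathbb Z^r$ and $x\pm z\in X$. By the claim, $x+z$ and $x-z$ are minimizers too, which is a contradiction. Hence $\min_XF=0$, and $F(b)\ge0$ is the required inequality.

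For general $\varphi\not\equiv0$, append an identity matrix to $B$ and give its columns the weights $\eta^{|y|}$ with $0<\eta<1$. The new counting function is positive everywhere, and it converges to $\varphi$ as $\eta\to0$. The inequality passes to the limit. The bound on $M$ follows from its definition in Section 2. □

**Remark 1.** A doubly exponential modulus is necessary, as it already is for value functions [23]. For every prime $q<\Delta^r$ there is an $r\times r$ matrix $B$ with entries bounded by $\Delta$ and determinant $q$ [15, Example 2]. Take $v\in\mathbb Z^r\setminus B\mathbb Z^r$ and count solutions in a large box. Then $\varphi(0)$ and $\varphi(qMv)$ are positive, so log-concavity forces $Mv\in B\mathbb Z^r$. Hence all these primes divide $M$, and $M\ge2^{\Omega(\Delta^r)}$.

### 3.4 Sampling Optimal Solutions

Let $W(x)$ be the number of optimal solutions of a two-stage stochastic IP with first-stage part $x$. In this section, *efficiently* means in time $f(r,s,t,\Delta)|I|^{\mathcal O(1)}$ for a computable $f$. As in [8, 9, 23], we treat the residue classes of $x$ one at a time.

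**Lemma 12.** *Feasibility can be decided efficiently. For a feasible instance:*

*(i) $W$ is log-concave on every residue class of $\mathbb Z^s$ modulo $M$.*

*(ii) $W(x)$ can be computed efficiently. If it is positive, one of the solutions it counts can be drawn uniformly, efficiently in expectation.*

*(iii) For an integer $j\ge0$ and a residue class $\mathcal R$ modulo $sM$, integral linear functions can be optimized efficiently over $\{x\in\mathcal R\mid W(x)\ge2^j\}$.*

*Proof.* Let $x\in\mathbb Z^s$, and let $y$ be integral and within its bounds. Let $\operatorname{viol}(x,y)$ be $\|b-\mathcal A(x,y)\|_1$ plus the total violation of the bounds on $x$. Put
$$\operatorname{cost}(x,y)=c^T(x,y)+K\operatorname{viol}(x,y),\qquad K=1+\|c\|\,(1+\|u-\ell\|_1).$$
If the instance is feasible, the minimizers of this cost are exactly its optimal solutions.

For $\beta>0$ let $Z_\beta(x)=\sum_ye^{-\beta\operatorname{cost}(x,y)}$. This is a log-concave function of $x$ times $\prod_i\varphi_i(b^{(i)}-A^{(i)}x)$, where $\varphi_i$ is a weighted counting function for $B^{(i)}$ with an identity matrix appended. By Theorem 1, $Z_\beta$ is log-concave on every class modulo $M$. Hence the integer-valued function
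$$g(x)=\min_y\operatorname{cost}(x,y)=-\lim_{\beta\to\infty}\beta^{-1}\log Z_\beta(x)$$
is convex on every class. It can be evaluated by solving $n$ IPs with $t+2r$ variables each [22].

A function that is convex on a finite set is the restriction of a maximum of finitely many affine functions. So Lemma 4 minimizes $g$ on each class, within a ball that covers the bounds on $x$. This decides feasibility and finds the optimal value $g^*$. For a feasible instance, $W=\lim_{\beta\to\infty}e^{\beta g^*}Z_\beta$, which proves (i).

For (ii), we have $W(x)=0$ unless $g(x)=g^*$. In that case $W(x)$ is the product of the numbers of optimal solutions of the blocks. Fix an optimal solution $y^*$ of one block. Any other optimal solution differs from it by a sign-compatible sum of Graver elements of $B^{(i)}$, that is, of kernel vectors with no further sign-compatible decomposition. Each summand can be added to $y^*$ on its own, so each has cost zero.

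The optimal solutions of the block are therefore its feasible solutions in $y^*+V$, where $V$ is spanned by the Graver elements of cost zero. This space has a description whose size is bounded in terms of $r,t,\Delta$, so Lemma 5 counts them. To sample one, repeatedly halve the range of a variable and choose a half with probability proportional to its count.

For (iii), binary search reduces the task to finding a point of the set with $p^Tx\le q$, for integral $p$ and $q$. Order the points of $\mathcal R$ in the ball as follows. Those with $g=g^*$ come first, ordered by
$$F(x)=\max\{j-\log_2W(x),\ p^Tx-q\}.$$
The others follow, ordered by $g$. Comparisons can be made exactly by (ii).

Let $\bar F$ and $\bar g$ be finite convex extensions of $F$ and $g$ to $\mathbb R^s$. For large $K_2$ and much larger $K_1$, the convex function $\max\{\bar F,\ K_1(\bar g-g^*)-K_2\}$ induces our order. Thus Lemma 4 finds a first point. A point as required exists if and only if this one has $g=g^*$ and $F\le0$. □

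**Lemma 13.** *For a feasible instance and an integer $j\ge0$, let $X_j=\{x\mid W(x)\ge2^j\}$. One can efficiently describe a set $\Pi_j\supseteq X_j$ with $|\Pi_j|\le s^s2^{s(s+1)}|X_j|$ for which membership, counting and uniform sampling are efficient.*

*Proof.* Fix a class $\mathcal R$ modulo $sM$ for which $X=X_j\cap\mathcal R$ is non-empty. We build a large simplex in $X$, similarly to Lenstra [22]. Start with any $x_0\in X$. Given $x_0,\dots,x_{i-1}$, compute an integral basis of the space orthogonal to their differences. Stop if all basis vectors give constant functions on $X$. Otherwise let $p_i$ be one that does not, and let $x_i\in X$ maximize $|p_i^T(x-x_0)|$. Lemma 12(iii) carries out these steps.

Suppose that we stop with $x_0,\dots,x_m$. Every $x\in X$ has the form $x_0+\sum_i\alpha_i(x_i-x_0)$. Applying $p_i$ gives $|\alpha_i|\le1+\sum_{l>i}|\alpha_l|$, so $|\alpha_i|<2^s$. Let $\Pi_{\mathcal R}$ consist of all points of $\mathcal R$ of this form with $-2^s\le\alpha_i<2^s$.

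The vectors $(x_i-x_0)/(sM)$ are integral. Let $Y$ be the set of integer points in their half-open fundamental parallelepiped. Then $|\Pi_{\mathcal R}|=2^{(s+1)m}|Y|$. The Smith normal form lets us count and sample $Y$, and hence $\Pi_{\mathcal R}$.

For $v\in Y$, the point $x_0+Mv$ is a convex combination of $x_0,\dots,x_m$ and is congruent to them modulo $M$. By Lemma 12(i) it lies in $X_j$. So $|Y|$ is at most the number of points of $X_j$ in the class of $x_0$ modulo $M$. Each such class contains $s^s$ classes $\mathcal R$. The union $\Pi_j$ of the disjoint sets $\Pi_{\mathcal R}$ therefore has the stated size. □

*Proof of Theorem 2.* Lemma 12 detects infeasibility. For a feasible instance, $X_j$ is empty once $j$ exceeds a polynomial in $|I|$. Define
$$U(x)=\sum_{j:\ x\in\Pi_j}2^j.$$
The sum of all $2^j\le W(x)$ lies between $W(x)$ and $2W(x)$. Hence
$$W\le U\qquad\text{and}\qquad\sum_xU(x)\le2s^s2^{s(s+1)}\sum_xW(x).$$

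Choose $j$ with probability proportional to $2^j|\Pi_j|$, and then choose $x\in\Pi_j$ uniformly. Accept $x$ with probability $W(x)/U(x)$. An accepted $x$ is distributed proportionally to $W$. Completing it by Lemma 12(ii) gives a uniform optimal solution.

The acceptance probability is $\sum W/\sum U\ge s^{-s}2^{-s(s+1)-1}$, which bounds the expected number of trials. The sum $\sum U$ is known exactly. By Chebyshev's inequality, the acceptance frequency in $2^{\mathcal O(s^2)}\varepsilon^{-2}$ trials determines $\sum W$ within a factor $1\pm\varepsilon$, with probability at least $3/4$. □

### 3.5 Exact Counting

It remains to show that the low-order digits of the number of solutions are hard to find.

*Proof of Theorem 3.* We reduce from the W[1]-hard problem of finding a clique of size $s$ in a graph on the vertices $0,\dots,N-1$. Give vertex $v$ the label $v+2Nv^2$, which is at most $U=2N^3$. The sum of two labels determines $v+v'$ and $v^2+v'^2$, and hence the pair $\{v,v'\}$.

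Let $x$ range over $\{0,\dots,U\}^s$. Let $\mathcal F$ consist of the affine functions

- $x_i-q$, for all $i$ and all $q\in\{0,\dots,U\}$ that are not labels, and
- $x_i+x_j-q$, for all $i<j$ and all $q\in\{0,\dots,2U\}$ that are not the label sum of an edge.

None of these vanishes at $x$ if and only if $x$ lists the labels of a clique. So a clique exists if and only if
$$\Sigma=\sum_x\prod_{F\in\mathcal F}F(x)^2$$
is positive. The number $L=1+(U+1)^s(2U)^{2|\mathcal F|+1}$ exceeds both $\Sigma$ and $2U$, and it has polynomial encoding length.

For every $F\in\mathcal F$ create two scenarios, each of the form
$$y_1+y_2=L-1+F(x),\qquad0\le y_1,y_2\le2L.$$
Such a scenario has exactly $L+F(x)$ solutions. The IP therefore has $\sum_x\prod_F(L+F(x))^2$ solutions, and the remainder of this number modulo $L$ is $\Sigma$. One exact count thus decides the clique instance. □
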